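# A Sharp Discount Threshold for Worst-Equilibrium Regret in Repeated Contextual Auctions with Public Sales

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who learns a single reserve price per round in repeated second-price auctions, when the highest valuation is a linear function of an i.i.d. context with full-rank covariance. Amin, Rostamizadeh and Syed obtained $\tilde O(T^{2/3})$ regret for every discount factor $\gamma<1$, against buyers who cannot react to the outcomes of earlier auctions. We determine how far such a guarantee extends when the seller and the buyers all observe whether each good was sold and at what price. With two buyers and any fixed dimension $d\ge2$, the optimal regret in the worst Nash equilibrium is $\Theta(\log T)$ for $0<\gamma\le1/2$ and $\Theta(T)$ for $1/2<\gamma<1$. If all bids are public, it is $\Theta(T)$ for every $\gamma\in(0,1)$. A seller who knows the linear function has regret at most $3$ in every equilibrium, so these losses are a cost of learning.

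## 1 Introduction

An ad exchange sells a long stream of impressions to a small group of advertisers. Targeting leaves few serious bidders for each impression, so much of the revenue depends on the reserve price. The seller has to learn this price from advertisers who would like to keep it low.

Amin, Rostamizadeh and Syed [2] showed that learning is possible if the buyers discount future surplus by any factor $\gamma<1$. Their algorithm, LEAP, observes only whether each good was sold and has regret $\tilde O(T^{2/3})$. They extend this bound to several buyers, assuming that the *market valuation* (the largest valuation in the round) is linear in the context. Individual valuations may be arbitrary.

That extension restricts the buyers' strategies: a bid may depend only on the reserve prices so far and on the buyer's current valuation. One buyer therefore cannot react directly to a purchase by another. We ask what happens when the buyers also see the sales.

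Consider a seller who keeps the reserve a small margin $\epsilon$ below the market valuation. One buyer takes most of the goods, but she is occasionally expected to leave a good to her rival, who may turn out not to want it. If she takes it anyway, the rival bids her up from then on. By standing aside she gives up $\epsilon$ now and keeps almost $\gamma\epsilon/(1-\gamma)$ in the future. For $\gamma>1/2$ she stands aside, and a constant fraction of the goods go unsold however small $\epsilon$ is.

The seller has many possible replies. He can randomize, threaten to close the market, or shrink the margin so fast that the future is never worth protecting. Our main contribution is that, unless he already knows the market valuation, every reply fails. In the following results, regret is measured in the worst Nash equilibrium and all buyers face the same reserve.

- Suppose that everyone sees whether the good sold and at what price, and that the seller gets no other feedback. For $\gamma>1/2$, every algorithm has regret $\Omega(T)$ with two buyers. This holds even if the market valuation is a constant known to within $e^{-cT}$, for a small $c>0$ depending on $\gamma$ (Theorem 2).
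- In the same model with $\gamma\le1/2$, regret $O(\log T)$ is achievable under the covariance assumption of [2], with no dependence on the number of buyers (Theorem 1). This order in $T$ is optimal for two buyers, $d\ge2$ and $\gamma>0$ (Theorem 3).
- If everyone, including the seller, sees all bids, then regret is $\Omega(T)$ with two buyers for every $\gamma\in(0,1)$ (Theorem 4).

These results do not contradict Corollary 1 of [2]. They show that its restriction on strategies cannot be lifted for $\gamma>1/2$, by LEAP or by any other algorithm with the same feedback.

We first define the model and treat impatient buyers. We then prove the linear lower bound for patient buyers. Finally we discuss the informed seller, the logarithmic lower bound and public bids.

**Related Work:** Strategic regret was introduced in [1], together with an $\Omega(1/(1-\gamma))$ lower bound. For a truthful buyer with a noiseless linear valuation, the optimal regret in fixed dimension is $\Theta(\log\log T)$ [10, 12]. We know of no larger lower bound for noiseless linear valuations when $\gamma$ and $d$ are fixed. Against one strategic buyer, $O(\log\log T)$ is achievable without contexts [4] and $O(\log^2T)$ with contexts [19].

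For several buyers, Drutsa [5] obtains $O(\log\log T)$ for fixed valuations. Golrezaei, Javanmard and Mirrokni [6] obtain polylogarithmic regret for contextual valuations with known noise. Both use personalized reserves. Liu, Huang and Wang [13] learn a common reserve when many copies are sold in each round. Huh and Kandasamy [9] study regret over all Nash equilibria in contextual posted pricing.

The collusive devices we use are classical: bid rotation, bidding exactly the reserve, and the threat of competition [3, 15, 16]. Reserve prices as a defense are studied in [17, 18], and the role of disclosure in [14]. Closest to our lower bounds is Larionov [11]. For a known binary distribution of valuations, he constructs collusive equilibria in which a seller who adjusts reserves extracts almost all surplus from patient buyers. Our question is whether a seller who must learn the valuations can protect himself in every equilibrium.

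Our algorithm borrows three ideas. Its volume potential is from [12]. Delays that make answers credible appear in [4, 7]. That declining profits make collusion harder was observed in [8].

## 2 Preliminaries

There are $K$ buyers and $T\ge2$ rounds. In round $t$, nature draws a context $\mathbf x_t\sim\mathcal D$ in the unit ball $\mathcal W\subset\mathbb R^d$, along with valuations $v_{k,t}\ge0$. As in [2], the market valuation satisfies
$$v_t:=\max_k v_{k,t}=\mathbf w^*\cdot\mathbf x_t\in[0,1]$$
for some $\mathbf w^*\in\mathcal W$ unknown to the seller. Everyone sees $\mathbf x_t$, and buyer $k$ sees $v_{k,t}$. Nature may also show the buyers a common signal, which we use only in Theorem 4. Nature's draws follow the same law in each round and are independent of everything earlier. This law and $\mathbf w^*$ form the *instance*. We keep the covariance assumption of [2].

**Assumption 1.** *All eigenvalues of $2\mathrm E[\mathbf x\mathbf x^\top]$ are at least a known $\lambda>0$.*

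Taking the trace gives $d\le2/\lambda$.

The seller posts a reserve $p_t\ge0$, and each buyer abstains or bids in $[0,1]$. If some bid is at least $p_t$, the good is sold to the highest bidder and we set $a_t=1$. Ties are broken by a fresh, hidden, uniformly random ordering. The winner pays $r_t$, the larger of $p_t$ and the highest competing bid. Otherwise $a_t=r_t=0$. The seller can *close* a round by posting $p_t=2$. We consider two feedback models.

- **Public sales.** The seller and the buyers observe $(a_t,r_t)$. Each buyer also knows whether she won.
- **Public bids.** The seller and the buyers also observe every buyer's bid.

An algorithm specifies a distribution for $p_t$, given $\mathbf x_t$ and the seller's history $h_t$ of earlier contexts, reserves and feedback. The buyers know the algorithm and the instance. Buyer $k$ gets surplus $u_{k,t}=v_{k,t}-r_t$ if she wins and $0$ otherwise, and she maximizes $\mathrm E\sum_t\gamma^{t-1}u_{k,t}$, where $0<\gamma<1$. Her bids may be randomized and may depend on all she has seen. The regret is
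$$R(T)=\mathrm E\Big[\sum_{t=1}^T (v_t-r_t)\Big].$$

Our upper bounds hold in every Nash equilibrium among the buyers; we do not study existence on general instances. For the lower bounds we construct pure equilibria in which no buyer gains by deviating after any history. The horizon is finite, so it suffices to check deviations in a single round.

Let $\ell_t$ be the welfare lost in round $t$. It equals $v_t$ minus the winner's valuation, or $v_t$ if there is no sale. Let $C_t=\mathrm E\sum_k\sum_{\tau\ge t}\gamma^{\tau-t}u_{k,\tau}$.

**Lemma 1.** *In every Nash equilibrium, $C_t\ge0$ for all $t$, and $R(T)\ge\sum_t\mathrm E[\ell_t]+(1-\gamma)\sum_tC_t$.*

*Proof.* Each buyer can abstain from round $t$ onward, so $C_t\ge0$. Also $\mathrm E[v_t-r_t]=\mathrm E[\ell_t]+C_t-\gamma C_{t+1}$, with $C_{T+1}=0$. Summing over $t$ gives the claim. $\square$

**Ingredients of the lower bounds:** For $d\ge2$, let $\mathcal D_d$ be uniform on the vectors $(\mathbf e_0\pm\mathbf e_i)/\sqrt2$, $1\le i\le d-1$. It satisfies Assumption 1 with $\lambda=1/(d-1)$. The choice $\mathbf w^*=\sqrt2\,v\,\mathbf e_0$ makes the market valuation equal to any given constant $v\in[1/2,2/3]$. Let $\mathcal D_1$ be the point mass at $1$, for which we take $\mathbf w^*=v$.

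Our hard instances have two buyers and $v_t<1$. In each round one buyer, the *lead*, is known by both to have valuation $v_t$. The *punishment phase* is the following play, continued to the end whatever happens. If $p_t\le v_t$, the lead bids $1$ and the other buyer bids $v_t$. Otherwise both abstain. Each buyer gets zero, and neither can obtain positive surplus in any round. This is therefore an equilibrium continuation against every algorithm.

## 3 Impatient Buyers

In this section sales are public and $\gamma\le1/2$. A buyer who bids exactly the reserve is noticed only if she wins. This lets the seller trust any round that is followed by little surplus. We write $y_+=\max\{y,0\}$.

**Lemma 2.** *Fix a Nash equilibrium under public sales and a round $t$. Let the event $E$ and the quantity $B\ge0$ be determined by the instance and $(h_t,\mathbf x_t,p_t)$. Suppose that on $E$, however the buyers bid,*
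$$\sum_{\tau>t}\gamma^{\tau-t}(v_\tau-p_\tau)_+\le B.$$
*Then, almost surely on $E$, $a_t=0$ implies $v_t\le p_t+B$, and $a_t=1$ implies $v_t\ge p_t-B$.*

*Proof.* Each round $\tau$ has at most one winner, whose surplus is at most $(v_\tau-p_\tau)_+$.

For the first claim, let buyer $k$ deviate whenever $E$ holds, $v_{k,t}>p_t+B$, and her strategy would not clear the reserve. She then bids exactly $p_t$. Compare the two plays under the same tie-breaking order.

- If she loses, the winner and the price are unchanged. She continues as if she had not deviated, and her payoff is unchanged.
- If she wins, she pays $p_t$ and abstains thereafter. She gets more than $B$ from round $t$ on, where she would have had at most $B$.

So the second case has probability zero for every $k$. An unsold round in $E$ with $v_t>p_t+B$ falls under that case for a buyer who has the market valuation.

For the second claim, let $O_k$ be the event that $E$ holds, $p_t>v_t+B$, and buyer $k$ clears the reserve. On $O_k$ she could instead abstain forever. Hence
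$$\mathrm E\Big[\sum_k\mathbf 1_{O_k}\sum_{\tau\ge t}\gamma^{\tau-t}u_{k,\tau}\Big]\ge0.$$
The integrand is at most $v_t-p_t+B<0$ on $\bigcup_kO_k$ and is zero elsewhere. Thus $\bigcup_kO_k$ has probability zero. $\square$

Algorithm 1 searches for $\mathbf w^*$, pausing after each query, and then sells at slowly decreasing margins. Let $\mathrm{width}(S,\mathbf x)=\max_{\mathbf w,\mathbf w'\in S}(\mathbf w-\mathbf w')\cdot\mathbf x$.

---

**Algorithm 1** Paused search

- Let $\eta=T^{-2}$, $\zeta=\sqrt\lambda/2$, $z=\zeta\eta/(8d)$, $D=\lceil\log_2(50d/\zeta)\rceil$ and $S=\mathcal W$.
- While $\rho:=\mathrm{diam}(S)>\eta$ (Search phase)
  - If $\mathrm{width}(S,\mathbf x_t)<\zeta\rho$, close the round.
  - Otherwise make a *query*:
    - Let $m$ be the median of $\mathbf w\cdot\mathbf x_t$ for $\mathbf w$ uniform in $S+z\mathcal W$. Let $\epsilon=\zeta\rho/(8d)$ and post $p_t=m_+$.
    - If $a_t=1$ or $m<0$, intersect $S$ with $\{\mathbf w\cdot\mathbf x_t\ge m-\epsilon\}$. Otherwise intersect it with $\{\mathbf w\cdot\mathbf x_t\le m+\epsilon\}$.
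    - Close the next $D$ rounds.
- Close the next $\lceil\log_2T\rceil$ rounds, and pick any $\hat{\mathbf w}\in S$.
- In every remaining round (Selling phase)
  - Post $p_t=(\hat{\mathbf w}\cdot\mathbf x_t-\mu_t)_+$, where $\mu_t=3\eta(T+1-t)$.

---

The set $S$ is never empty, because $m$ is within $z\le\epsilon$ of the range of $\mathbf w\cdot\mathbf x_t$ on $S$.

**Theorem 1.** *Under public sales and Assumption 1, for $\gamma\le1/2$ and any number of buyers, Algorithm 1 has regret $O\big((d/\lambda)\log T\big)$ in every Nash equilibrium. The implied constant is absolute.*

*Proof.* We first show by induction that $\mathbf w^*\in S$ almost surely. Consider a query at which $\mathbf w^*\in S$ and $\mathrm{diam}(S)=\rho$. All later sets lie inside $S$. So a later query has $v_\tau-p_\tau\le\rho+z\le2\rho$, and it is more than $D$ rounds away. A selling round has $v_\tau-p_\tau\le\rho+3T\eta\le4T\rho$, and it is more than $D+\log_2T$ rounds away. Therefore
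$$\sum_{\tau>t}\gamma^{\tau-t}(v_\tau-p_\tau)_+\le6\rho\,2^{-D}\le\epsilon.$$
By Lemma 2 with $B=\epsilon$, the update keeps $\mathbf w^*$. When $m<0$ this already follows from $v_t\ge0$.

Next we count queries. Let $P=S+z\mathcal W$. Over any section orthogonal to $\mathbf x_t$, the body $P$ contains two cones that together span its full extent along $\mathbf x_t$. Hence the density of $\mathbf w\cdot\mathbf x_t$ on $P$ is at most $d/\mathrm{width}(P,\mathbf x_t)\le d/(\zeta\rho)$. The updated $P$ lies in one half of the old one, enlarged by a slab of width $\epsilon+z\le2\epsilon$. Its volume is thus at most $\frac12+\frac{2\epsilon d}{\zeta\rho}=\frac34$ times the old volume. Since $P$ always contains a ball of radius $z$, there are at most
$$N=\frac{d\log(1+1/z)}{\log(4/3)}$$
queries.

To bound the wait for a query, let $\mathbf u$ be a unit vector along a diameter of $S$. Then $\mathrm{width}(S,\mathbf x)\ge\rho|\mathbf u\cdot\mathbf x|$, and
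$$\lambda/2\le\mathrm E[(\mathbf u\cdot\mathbf x)^2]\le\lambda/4+\Pr[|\mathbf u\cdot\mathbf x|\ge\zeta].$$
Each pass through the loop is therefore a query with probability at least $\lambda/4$. The expected number of rounds before the selling phase is at most $N(4/\lambda+D)+\lceil\log_2T\rceil$.

In a selling round with $p_t>0$ we have $v_t-p_t\ge\mu_t-\eta$. Every later round has $(v_\tau-p_\tau)_+\le\mu_\tau+\eta\le\mu_t-2\eta$. Since $\sum_{j\ge1}\gamma^j\le1$, Lemma 2 applies with $B=\mu_t-2\eta$, and the good is sold. If instead $p_t=0$, then $v_t\le\mu_t+\eta$. In both cases the regret of the round is at most $\mu_t+\eta\le4/T$. Altogether,
$$R(T)\le N(4/\lambda+D)+\lceil\log_2T\rceil+4.$$
We may assume $T>1/\lambda$, since $R(T)\le T$. Then $d\le2/\lambda$ gives $N=O(d\log T)$ and $D=O(1/\lambda)$. $\square$

## 4 Patient Buyers

Sales are still public, but now $\gamma>1/2$. Put $\delta=2\gamma-1$ and $\pi=\delta/3$. The market valuation is a constant $v\in[1/2,2/3]$. Buyer 1 always has valuation $v$ and is the lead. Buyer 2 privately has valuation $0$ with probability $\pi$, and $v$ otherwise.

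Fix any algorithm. We construct an equilibrium in which buyer 1 stands aside whenever her stake in the future is large compared with the current margin. To prevent this, the seller must make her stake shrink geometrically. That eventually requires exponentially small margins, and so a linear number of bits of $v$. He can obtain that many bits only if a linear number of goods go unsold.

**Constructing the equilibrium:** We define play backward from round $T$. Let $U(h)$ and $V(h)$ be the expected discounted surplus of buyers 1 and 2 from seller history $h$ onward, provided punishment has not started. Discounting is measured from the current round, and both values are zero after round $T$. Let $\Delta=U-V$.

Given $h$, a context $\mathbf x$ and a reserve $p$, let $s=v-p$. Let $h^1$ be the history that follows a sale at price $p$, and $h^0$ the one that follows no sale. The round is of one of three kinds.

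- **Idle** ($s<0$). Both buyers abstain. The only allowed outcome is no sale.
- **Regular** ($s\ge0$ and $\Delta(h^1)<2s$). Buyer 1 bids $1$ and buyer 2 abstains. The only allowed outcome is a sale to buyer 1 at price $p$.
- **Yielding** ($s\ge0$ and $\Delta(h^1)\ge2s$). Buyer 1 abstains. Buyer 2, with valuation $v_2$, bids exactly $p$ if $v_2-p+\gamma V(h^1)\ge\gamma V(h^0)$, and abstains otherwise. The allowed outcomes are no sale and a sale to buyer 2 at price $p$.

With two buyers, each can tell who won. An outcome that is not allowed starts the punishment phase.

Let $y$ be buyer 1's continuation value minus buyer 2's, in expectation given $(h,\mathbf x,p)$. Thus $\Delta(h)=\mathrm E[y\mid h]$. Let $h'$ denote the next history.

**Lemma 3.** *These strategies form an equilibrium, and $U\ge V\ge0$ at every history. Moreover,*
$$y\ge\tfrac\delta2\,\mathrm E[\Delta(h')\mid h,\mathbf x,p]\quad\text{in every round},\tag{1}$$
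$$y\ge\max\{s,\ (1+\tfrac\delta2)\Delta(h^1)\}\quad\text{in a regular round}.\tag{2}$$

*Proof.* Assume $U\ge V\ge0$ at all later histories. In an idle round, $y=\gamma\Delta(h^0)$, which gives (1). In a regular round, $y=s+\gamma\Delta(h^1)$ and $s>\Delta(h^1)/2$, which gives (2) and hence (1).

In a yielding round, let $q\in\{0,\pi,1\}$ be the probability that buyer 2 abstains. Her expected surplus in the round is at most $(1-q)s\le(1-q)\Delta(h^1)/2$. So
$$y\ge(\gamma-\tfrac12)(1-q)\Delta(h^1)+\gamma q\Delta(h^0),$$
which gives (1). It follows that $\Delta(h)\ge0$. Buyer 2 buys only when this is at least as good as abstaining, so $V(h)\ge0$ as well.

We now check deviations. In idle and regular rounds, any deviation that changes the outcome earns at most zero and starts the punishment. In a yielding round, buyer 2 best responds by definition.

It remains to consider buyer 1 clearing the reserve in a yielding round. She wins for sure if buyer 2 abstains. If buyer 2 bids, she wins with probability $\omega=1/2$ by bidding $p$, and with probability $\omega=1$ by bidding more. A win gives her $s$ and then nothing, while a lost tie changes nothing. Her gain is
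$$q\big(s-\gamma U(h^0)\big)-(1-q)\,\omega\,\big(\gamma U(h^1)-s\big).$$
Here $\gamma U(h^1)\ge\gamma\Delta(h^1)\ge(1+\delta)s$. If $q\le\pi$, the gain is at most $\pi s-(1-\pi)\delta s/2\le0$. If $q=1$, buyer 2 abstains even with valuation $v$. Then $\gamma U(h^0)\ge\gamma V(h^0)>s$, and the gain is negative. $\square$

**Bounding what the seller can learn:** The next lemma makes the counting argument precise. We state it abstractly so that it can be used again for public bids.

**Lemma 4.** *For all $b,G>0$ there is $c>0$ such that the following holds for all large $T$, with $\xi=e^{-bT/8}$. Let $v$ be uniform on an interval of length at least $e^{-cT}$. Let $\mathcal N$ be a random set of rounds that contains every unsold round. Suppose that:*

1. *Each $p_t$ is a function of $a_1,\dots,a_{t-1}$ and a random seed $\sigma$ independent of $v$.*
2. *There are integrable variables $\Phi_1,\dots,\Phi_{T+1}$ with $\Phi_1-\Phi_{T+1}\le bT/4$ and*
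$$\mathrm E[\Phi_{t+1}-\Phi_t]\le-b+G\Pr[\,t\in\mathcal N\ \text{ or }\ 0\le v-p_t<\xi\,].$$

*Then $\mathrm E|\mathcal N|\ge cT$.*

*Proof.* Choose $\beta\in(0,1/2]$ whose binary entropy, in nats, is at most $b/32$. Let $c=\min\{b/32,\ b\beta/(4G)\}$. Let $M$ be the number of rounds with $0\le v-p_t<\xi$.

At most $e^{bT/32}$ binary strings of length $T$ have $\beta T$ or fewer zeros. Given $\sigma$, these strings generate at most $Te^{bT/32}$ reserves. The probability that $v$ lies in $[p,p+\xi)$ for one of these reserves $p$ is at most $Te^{bT/32}\xi e^{cT}\le Te^{-bT/16}$. By Markov's inequality, more than $\beta T$ goods are unsold with probability at most $\mathrm E|\mathcal N|/(\beta T)$. Since $M\le T$,
$$\mathrm E[M]\le\mathrm E|\mathcal N|/\beta+T^2e^{-bT/16}.$$
Summing condition 2 over $t$ gives
$$\tfrac34bT\le G\big(\mathrm E|\mathcal N|+\mathrm E[M]\big)\le\tfrac{2G}\beta\,\mathrm E|\mathcal N|+GT^2e^{-bT/16}.$$
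For large $T$ the last term is at most $bT/4$, and the claim follows. $\square$

**Main result:** We apply Lemma 4 to the logarithm of $\Delta$.

**Theorem 2.** *Let sales be public and $1/2<\gamma<1$. There is $c_\gamma>0$ such that the following holds for all large $T$ and all $d\ge1$. For every algorithm and every interval $I\subseteq[1/2,2/3]$ of length at least $e^{-c_\gamma T}$, some two-buyer instance with contexts from $\mathcal D_d$ and constant market valuation $v\in I$ has an equilibrium with $R(T)\ge c_\gamma T$.*

*Proof.* Draw $v$ uniformly from $I$, and let the buyers play the equilibrium of Lemma 3. Set $b=\delta/6$ and $G=b+\log(2/\delta)$. Let $\mathcal N$ be the set of idle and yielding rounds, which contains every unsold round. In equilibrium $r_t=a_tp_t$. Condition 1 therefore holds with $\sigma$ consisting of the contexts and the algorithm's randomness.

Let $\Phi_t=\log(\Delta(h_t)+\xi)$. Since $0\le\Delta\le T$, we have $\Phi_1-\Phi_{T+1}\le\log(1+T/\xi)\le bT/4$ for large $T$. Fix $v$ and $h_t$. Jensen's inequality gives
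$$\mathrm E[\log(y+\xi)\mid h_t]\le\Phi_t.$$
Now fix $\mathbf x_t$ and $p_t$ as well. By (1) and Jensen's inequality, the expectation of $\Phi_{t+1}$ is at most $\log(y+\xi)+\log(2/\delta)$. If the round is regular and $s\ge\xi$, then (2) gives $y\ge\xi$ and
$$\frac{\Delta(h^1)+\xi}{y+\xi}\le1-\frac{y}{y+\xi}\cdot\frac{\delta}{2+\delta}\le1-b.$$
In that case $\Phi_{t+1}\le\log(y+\xi)-b$. Together these bounds prove condition 2, so $\mathrm E|\mathcal N|\ge cT$.

Whether $t\in\mathcal N$ does not depend on buyer 2's current valuation. In such a round buyer 1 does not win, and with probability $\pi$ buyer 2 has valuation $0$. The expected welfare loss is therefore at least $\pi v\ge\pi/2$. By Lemma 1, the regret averaged over $v$ is at least $\pi cT/2$. Take $c_\gamma=\pi c/2$. $\square$

The proof allows the seller to know everything about the instance except $v$.

## 5 Extensions

**An informed seller:** One might suspect that Theorem 2 reflects only an unreasonable benchmark. In fact a seller who knows $\mathbf w^*$ collects almost the whole market valuation in every equilibrium.

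**Proposition 1.** *In either feedback model, for any $\gamma$ and $K$, the reserves $p_t=(v_t-T^{-t})_+$ give $R(T)\le3$ in every Nash equilibrium.*

*Proof.* Let $s_t=v_t-p_t\in[0,T^{-t}]$. Buyer $k$ could bid her valuation in round $t$ and abstain afterward. Whatever the other bids are, this does not lower her surplus in round $t$. If the good would have gone unsold, it raises that surplus by $(v_{k,t}-p_t)_+$. Summing the equilibrium conditions over $k$ gives
$$\mathrm E[(1-a_t)s_t]\le\gamma C_{t+1}\le\sum_{\tau>t}T^{-\tau}\le2T^{-t-1}.$$
Now $v_t-r_t\le s_t+(1-a_t)p_t$ and $p_t\le T^ts_t$. So round $t$ contributes at most $T^{-t}+2/T$ to the regret. $\square$

**A matching bound for impatient buyers:** The $O(\log\log T)$ algorithms for one buyer learn mostly from accepted prices, which cost the seller little. With two buyers and at least two kinds of goods, a buyer can be made to overpay slightly for one kind in return for surplus on the other. Sales then reveal very little.

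**Theorem 3.** *Let sales be public, $0<\gamma\le1/2$ and $d\ge2$. For every algorithm, some two-buyer instance with contexts from $\mathcal D_d$ has an equilibrium with*
$$R(T)\ge\frac{\gamma(d-1)}{10^4}\,\log_2\frac{T}{1024\,(d-1)^{3/2}}.$$

The proof is in Section A.1. Theorems 1–3 together give the threshold.

**Corollary 1.** *Fix $K=2$, $d\ge2$, $0<\lambda\le1/(d-1)$ and $\gamma\in(0,1)$. Under public sales and Assumption 1, the optimal regret over the worst instance and Nash equilibrium is $\Theta(\log T)$ if $\gamma\le1/2$, and $\Theta(T)$ if $\gamma>1/2$.*

**Public bids:** Publishing the bids gives the seller more information, but it also exposes a buyer who bids out of turn and loses. Her deviation is now always punished, although it pays only when her rival does not want the good. The threshold then falls to zero.

**Theorem 4.** *Under public bids, the conclusion of Theorem 2 holds for every $\gamma\in(0,1)$.*

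The proof is in Section A.2. It uses a symmetric instance, so that the winner's identity tells the seller nothing about $v$.

## 6 Conclusion

When buyers see the same sales as the seller, discounting alone does not make a common reserve price learnable in every equilibrium. In fixed dimension $d\ge2$, the $\tilde O(T^{2/3})$ rate of [2] is replaced by $\Theta(\log T)$ up to $\gamma=1/2$, and by $\Theta(T)$ beyond it.

Our lower bounds concern the worst equilibrium and do not predict which equilibrium buyers will reach. They do not cover personalized reserves, a seller who sees the bids and keeps them secret, or a seller who sees the winner's name but no bids. These cases remain open, as does the optimal dependence on $d$ and $\lambda$ for $\gamma\le1/2$.

## A Appendix

### A.1 Proof of Theorem 3

Let $n=d-1$, $\kappa=\gamma/16$ and $L_0=1/(2\sqrt n)$. Draw $\boldsymbol\theta$ uniformly from $[-L_0/2,L_0/2]^n$, and set
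$$\mathbf w^*=\sqrt2\Big(\tfrac12\mathbf e_0+\sum_i\theta_i\mathbf e_i\Big)\in\mathcal W.$$
Write $(i,\pm)$ for the context $(\mathbf e_0\pm\mathbf e_i)/\sqrt2$. Both buyers value it at $v=\frac12\pm\theta_i\in[\frac14,\frac34]$. Buyer 1 is the lead.

**Strategies.** The buyers keep track of intervals $I_i\ni\theta_i$, initially $[-L_0/2,L_0/2]$. A *state* consists of the seller's history and these intervals. Let $L$ be the largest interval length. At least half of the intervals will have length $L$ at the start of each round.

For the context $(i,\pm)$, put $J=\frac12\pm I_i$. An offer, meaning a context and a reserve $p$, is *low* if $p\le\inf J+\kappa|I_i|$. A state is *tame* if the next offer is low with probability at least $7/8$. States after round $T$ are not tame.

Buyer 2 always abstains, and buyer 1 buys by bidding $1$. There are two kinds of round.

- **Pooled.** The offer is low, and the state reached by a sale at $p$, with the intervals unchanged, is tame. Buyer 1 buys, even if $p>v$. The intervals stay unchanged.
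- **Open.** In all other cases buyer 1 buys exactly when $p\le v$. The interval $I_i$ is repeatedly replaced by its half containing $\theta_i$, until $p$ is not interior to $J$. Call these halvings *direct*. Then, while fewer than half of the intervals have the largest length, all intervals of that length are halved in the same way.

Any outcome other than the prescribed one starts the punishment phase. If $p=v$ in an open round, the buyers enter that phase at once; this event has probability zero under the prior.

The prescribed actions depend on $\boldsymbol\theta$ only through the updated intervals. Hence, given the state, $\boldsymbol\theta$ is uniform on $\prod_iI_i$ and is independent of the next offer.

**Lemma 5.** *These strategies form an equilibrium for every $\boldsymbol\theta$. At a tame state, buyer 1's continuation value is at least $L/16$.*

*Proof.* Consider a tame state, and let $f_{i\pm}$ be the probability that the offer is not low given the context $(i,\pm)$. Then $\frac1{2n}\sum_i(f_{i+}+f_{i-})\le\frac18$.

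Suppose $|I_i|=L$. The values of $v-\inf J$ for the two contexts $(i,\pm)$ sum to $L$. So low offers on these contexts guarantee $(v-p)_+\ge g_+$ and $(v-p)_+\ge g_-$ respectively, for numbers $g_\pm\ge0$ with $g_++g_-\ge(1-2\kappa)L\ge L/2$. Therefore, for every $\boldsymbol\theta\in\prod_iI_i$,
$$\mathrm E[(v-p)_+]\ge\frac1{2n}\sum_{i:|I_i|=L}(1-f_{i+}-f_{i-})\frac L2\ge\Big(\frac14-\frac18\Big)\frac L2=\frac L{16}.\tag{3}$$

We claim, by backward induction, that buyer 1's continuation value after an offer is at least $(v-p)_+$. In an open round she gets this amount immediately, and her later value is nonnegative. In a pooled round $v-p\ge-\kappa L$ and the next state is tame. By induction and (3), her value is then at least $v-p+\gamma L/16=v-p+\kappa L\ge(v-p)_+$. This proves the claim, and with (3) it gives the bound at tame states.

A deviation that changes the outcome gives buyer 1 at most $(v-p)_+$. Buyer 2 can never obtain positive surplus, since buyer 1 bids $1$ whenever $p\le v$. $\square$

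Let $\bar R$ be the regret averaged over $\boldsymbol\theta$, and write the final largest length as $L_02^{-m}$.

**Lemma 6.** $\mathrm E[m]\le4+512\bar R/(\kappa n)$.

*Proof.* Let $Q$ be the number of open rounds. A direct halving leaves $p$ interior to $J$ with probability at most $1/2$. So the expected number of direct halvings is at most $2\mathrm E[Q]$. For each $j<m$, more than $n/2$ intervals went from length $L_02^{-j}$ to $L_02^{-j-1}$ by a direct halving. Thus $\mathrm E[m]\le4\mathrm E[Q]/n$.

Condition on the state and the offer in an open round $t<T$. We claim that round $t$ or round $t+1$ is unsold with probability at least $\kappa/16$. If the offer is not low, round $t$ is unsold with probability at least $\kappa$.

If the offer is low, draw the offer that would follow a sale, independently of $\boldsymbol\theta$. Let it have coordinate $i'$, reserve $p'$ and value $v'$, and let $J'$ be its value interval under the current intervals. Since round $t$ is open, with probability more than $1/8$ this offer is not low for the current intervals. Given this, with probability $\kappa/2$ we have $v'\le\inf J'+\kappa|I_{i'}|/2$, and then $p'>v'+\kappa|I_{i'}|/2$.

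On this event the offer is not low for the updated intervals either, because $I_{i'}$ is unchanged or at most half as long. So if round $t$ is sold, round $t+1$ is open and unsold. This proves the claim.

Let $Z$ be the number of unsold rounds. The claim gives $\frac\kappa{16}(\mathrm E[Q]-1)\le2\mathrm E[Z]$, and Lemma 1 gives $\mathrm E[Z]\le4\bar R$. Hence $\mathrm E[Q]\le1+128\bar R/\kappa$. $\square$

*Proof of Theorem 3.* We apply Lemma 1 with $1-\gamma\ge1/2$. By Lemma 5, a tame state contributes at least $L/32$ to its right-hand side. At any other state the good is unsold with probability at least $\kappa/8$, which contributes at least $\kappa/32$. Both amounts are at least $\kappa L/32$. Since $L$ never increases, Jensen's inequality gives
$$\bar R\ge\frac{\kappa TL_0}{32}\,2^{-\mathrm E[m]}.$$
Put $\alpha=\bar R/(\kappa n)$. By Lemma 6, $\alpha2^{512\alpha}\ge T/(1024n^{3/2})$. As $\alpha\le2^\alpha$,
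$$\bar R\ge\frac{\gamma n}{16\cdot513}\log_2\frac T{1024n^{3/2}}.$$
Some $\boldsymbol\theta$ has regret at least $\bar R\ge0$, which proves the theorem. $\square$

### A.2 Proof of Theorem 4

Let $\pi=\gamma^2/200$, and let the market valuation be a constant $v\in[1/2,2/3]$. In each round a fair coin, seen only by the buyers, selects the lead. The lead has valuation $v$. The other buyer privately has valuation $0$ with probability $\pi$, and $v$ otherwise.

**Strategies.** We define play backward, maintaining that both buyers have the same continuation value $W(h)\ge0$ before the coin is tossed. Given $(h,\mathbf x,p)$, let $s=v-p$. Let $W^0$ be the next value of $W$ if both buyers abstain. Let $W^j$ be its next value if buyer $j$ bids $1$ and her rival abstains. Put $W^-=\min\{W^1,W^2\}$ and $W^+=\max\{W^1,W^2\}$. The kind of round does not depend on the coin.

- **Idle** ($s\le\gamma W^0$). Both buyers abstain.
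- **Yielding** ($s>\gamma W^0$, $\ \pi s\le(1-\pi)\gamma W^-$ and $\gamma W^+\le p$). The lead abstains. The other buyer bids $1$ if her valuation is $v$, and abstains otherwise.
- **Regular** (all other cases). The lead bids $1$ and the other buyer abstains.

Any pair of bids that these rules cannot produce, given the coin, starts the punishment phase. Each buyer's expected surplus in the round is $0$, $(1-\pi)s/2$ or $s/2$ respectively. So the two continuation values remain equal and nonnegative.

**Incentives.** In an idle round, a deviation earns at most $s_+\le\gamma W^0$. In a regular round, a deviation earns the lead at most $s$ and the other buyer at most $0$, so neither gains.

In a yielding round, a deviating lead profits only when her rival abstains. She gets at most $\pi s$, whereas complying gives at least $(1-\pi)\gamma W^-$. The other buyer, with valuation $v$, gets at least $s$ by bidding $1$, and at most $\max\{s,\gamma W^0\}=s$ from any other action. With valuation $0$, any bid gives her at most $\max\{0,\gamma W^+-p\}=0$. The strategies thus form an equilibrium.

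**Regret.** Draw $v$ uniformly from $I$. Let $y$ be a buyer's continuation value given $(h,\mathbf x,p)$, before the coin is tossed. Let $\mathcal N$ consist of the rounds that are idle, are yielding, or have $y\ge1/4$. We apply Lemma 4 with
$$b=1,\qquad G=1+\log(1/\gamma),\qquad\Phi_t=\log(W(h_t)+\pi\xi).$$

For condition 1, let $j_t$ be the non-lead buyer in a yielding round, and the lead otherwise. Given $v$, the contexts, the algorithm's randomness and all earlier play, $j_t$ is uniform. So the $j_t$ are independent fair coins that are also independent of $v$, the contexts and the algorithm's randomness. The bids in round $t$ are determined by $(a_t,j_t)$. Condition 1 therefore holds once the $j_t$ are added to the seed.

For condition 2, note that $\Phi_1-\Phi_{T+1}\le\log(1+T/(\pi\xi))\le T/4$ for large $T$. For fixed $v$, Jensen's inequality gives $\mathrm E[\log(y+\pi\xi)\mid h_t]\le\Phi_t$. In every round, $y$ is at least $\gamma$ times the expected next value of $W$. So, given the offer, the expectation of $\Phi_{t+1}$ is at most $\log(y+\pi\xi)+\log(1/\gamma)$.

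Now suppose $t\notin\mathcal N$ and $s\ge\xi$. The round is regular, so
$$y=\frac s2+\frac\gamma2(W^1+W^2)<\frac14.$$
If $\gamma W^+>p$ held, we would have $y>v/2\ge1/4$. Hence the round fails to be yielding because $W^-<\pi s/((1-\pi)\gamma)\le4\pi y/\gamma$. We also have $W^+\le2y/\gamma$ and $\pi\xi\le2\pi y$. The two buyers are equally likely to win, so, given the offer,
$$\mathrm E[\Phi_{t+1}]-\log(y+\pi\xi)\le\frac12\log\Big(\frac{6\pi}\gamma\cdot\frac3\gamma\Big)=\frac12\log0.09<-1.$$
This proves condition 2, and Lemma 4 gives $\mathrm E|\mathcal N|\ge cT$.

Each idle or yielding round has expected welfare loss at least $\pi/2$. Also $C_t=2\mathrm E[y]\ge\frac12\Pr[y\ge1/4]$ in round $t$. By Lemma 1, the regret averaged over $v$ is at least $\frac12\min\{\pi,1-\gamma\}\,cT$. Take $c_\gamma=\frac c2\min\{\pi,1-\gamma\}$. $\square$
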